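# How Many Observations Can Refute a Regression with Measurement Errors? A Distribution-Free Validity Test and Its Critical Sample Size in Some Elliptical Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kukush and Mandel test whether the error variance in a linear errors-in-variables regression exceeds a known bound, and state that the Gleser–Hwang effect rules out a non-asymptotic test. We ask at which sample sizes an obstruction is really present. For a known nonsingular error covariance, we construct a test that keeps its level for every sample size, every fixed design and all independent centered errors obeying the covariance bound. A second version keeps its level for all i.i.d. data satisfying one moment inequality.

Let the number $m$ of covariates be proportional to the sample size $n$, with bounded standardized covariance matrices. For normal data the critical sample size is $\sum r_j^{-2}$, where $r_j$ are the reliability ratios. Above it by a fixed factor, both tests detect every fixed misspecification. Below it by a fixed factor, no test of guaranteed level is consistent. For the i.i.d. hypothesis we also find the critical size for detecting large misspecifications under every finite-variance normal scale mixture with equal reliabilities $r$. For Student data with $2<\nu<4$ degrees of freedom and small $r$, it has order $mr^{-\nu/(\nu-2)}$. The calibration of the tests is explicit but far too conservative for practical use.

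## 1. INTRODUCTION

In ordinary least squares, $m$ covariates use up $m$ observations, and the remaining ones show whether the scatter around the fit exceeds the imprecision of the measuring device. The count is less clear when the covariates are also measured with errors:

$$y=c^Tx+e,\qquad w=x+\delta . \tag{1}$$

Here $y$ and $w\in\mathbf R^m$ are observed, and $S=\mathbf{Cov}(\delta)$ is known. Kukush and Mandel [1] call the model valid if $\sigma^2=\mathbf{Var}(e)$ does not exceed a known bound $\sigma_0^2$. Their MEM-V test of this hypothesis is asymptotic. They leave open how large the sample must be, and they infer from the Gleser–Hwang effect [2] that no test can have a guaranteed level at a fixed sample size.

Taken literally, that inference is too strong. Consider

$$\hat\ell=\inf_{b}\frac{n^{-1}\sum_i(y_i-b^Tw_i)^2}{\sigma_0^2+b^TSb}. \tag{2}$$

In a valid model $E\hat\ell\le1$, so rejecting when $\hat\ell>1/\alpha$ has level $\alpha$. This is the distribution-free empirical risk bound of Müller, Luo and Barber [3]. For normal errors one may compare $n\hat\ell$ with a $\chi^2_{n-m}$ quantile [4], and this critical value is refined in [5, 6] by conditioning on another eigenvalue.

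Still, the mechanism behind the Gleser–Hwang effect is relevant. If some combination of the true covariates may be nearly constant, then a huge coefficient on it can explain any residual. To refute the model one has to exclude every such combination. This leads to our question: *how many observations does that take, if nothing is assumed about the shape of the error distribution?*

Table 1 gives the answer for normal data when measurement errors account for a share $\kappa$ of the variance of $w$ in every direction, the working assumption of [1].

Table 1. Sample sizes needed for consistency, normal data, $S=\kappa\,\mathbf{Cov}(w)$, $m\to\infty$

| Test | Errors allowed under the null | Sample size | At $\kappa=1/2$ |
|---|---|---|---|
| Any test requiring $\hat\ell>1$, as in [3] | any shape | at least $m/(1-\sqrt\kappa)^2$ | $11.7m$ |
| Chi-square test [4] | normal | at least $m(1+\kappa)^2/(1-\kappa)^2$ | $9m$ |
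| Tests of Section 2 | any shape | $m/(1-\kappa)^2$ | $4m$ |
| Lower bound for all tests | normal | $m/(1-\kappa)^2$ | $4m$ |

Thus, to first order, protection against all designs and error shapes costs no observations when the data happen to be normal. For heavy-tailed data the answer changes, and we determine it for normal scale mixtures with this form of $S$.

The normal threshold is the point at which a population eigenvalue separates from the bulk of the sample spectrum [8, 9]. Testing near this transition is studied in [10–12], and weighted principal components for heteroscedastic data in [13]. Those results assume normality or independent coordinates under the null hypothesis. Our main task is to reach the transition without such assumptions. The test reweights the observations and checks on the data the one consequence of random matrix theory that it needs.

Section 2 defines the tests and states three theorems. Section 3 derives the critical sample sizes, and Section 4 evaluates them in examples. The theorems are proved in Appendices 1–3.

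A bar over a product denotes a sample average. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\preceq$ for the positive semidefinite order. A test is consistent if its power tends to 1.

## 2. TESTING THE ERROR VARIANCE AT A FIXED SAMPLE SIZE

### 2.1. Two Null Hypotheses

Throughout, $S\succ0$ and $\sigma_0>0$ are given. Put $p=m+1$ and

$$z_i=\big((S^{-1/2}w_i)^T,\ y_i/\sigma_0\big)^T\in\mathbf R^p .$$

We consider a functional and a structural version of validity.

$H_F$: Model (1) holds with arbitrary nonrandom $x_1,\dots,x_n$. The vectors $(\delta_i^T,e_i)^T$ are independent and centered, with covariance matrices at most $\mathrm{diag}(S,\sigma_0^2)$.

$H_S$: The pairs $(w_i,y_i)$ are i.i.d., and $E(y-c^Tw)^2\le\sigma_0^2+c^TSc$ for some $c$.

**Remark 1.** $H_F$ contains the null hypothesis of [1] and does not require identically distributed errors. $H_S$ retains only the moment relation on which MEM-V is built, so the errors may depend on $x$.

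Let $v$ be the unit vector proportional to $(-(S^{1/2}c)^T,\sigma_0)^T$. Under either hypothesis,

$$E(v^Tz_i)^2\le1. \tag{3}$$

Under $H_F$ we also have $v^TEz_i=0$ and $\mathbf{Cov}(z_i)\preceq I$.

### 2.2. Weighted Moment Matrix and the Tests

Fix $L\ge10$. Call a pair $(\lambda,\rho)$ *admissible* if both numbers are multiples of $1/n$ in $[0,L]$, $\rho>0$, and $\lambda\rho\le1-1/L$. For such a pair define

$$\psi_i=\min\Big(1,\frac{\rho n}{|z_i|^2}\Big),\qquad h_i=\frac{\lambda\psi_i|z_i|^2}{n},\qquad \zeta_i=\Big(\frac{\psi_i}{n(1-h_i)}\Big)^{1/2}z_i ,$$

$$B=\sum_{i=1}^n\zeta_i\zeta_i^T-I,\qquad H_{ij}=\zeta_i^TB^{-1}\zeta_j .$$

The factor $\psi_i$ shortens long observations, and $h_i$ is a trial value for the leverage $H_{ii}$. Division by $1-h_i$ is familiar from the HC2 variance estimator [14].

**Test S** rejects if, for some admissible pair,

$$L^{-1}I\preceq B\preceq LI,\qquad \max_{i,j}\big|H_{ij}-h_i\mathbf 1_{\{i=j\}}\big|\le n^{-1/3}. \tag{4}$$

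**Test F** rejects if (4) holds for some admissible pair with all $\psi_i=1$.

**Theorem 1.** *Let $n\ge2$, $m\ge1$ and $L\ge10$. The rejection probability of Test S under $H_S$, and that of Test F under $H_F$ or $H_S$, is at most*

$$n^4\exp(-n^{1/6}L^{-20}).$$

Given $\alpha\in(0,1)$, we henceforth take $L=(n^{1/6}/\log(n^4/\alpha))^{1/20}$ and never reject if this number is below 10. Both tests then have level $\alpha$ for all $n$ and $m$, and they require polynomially many matrix operations.

**Remark 2.** This calibration is of theoretical interest only, since it permits no rejection for $n\le10^{120}$. The content of Theorem 1 is its uniformity over dimensions, designs and distributions. By splitting $\alpha$, one can combine either test with a test based on (2) without changing the thresholds below.

**Remark 3.** If $\lambda=0$ and all $\psi_i=1$, then $B\succ0$ means that $\overline{ww^T}-S\succ0$ and that the variance estimator of [1] exceeds $\sigma_0^2$. For fixed $m$, under the conditions of Appendix 1 of [1] and with $\sigma^2>\sigma_0^2$, this $B$ has a positive definite limit and $\max_i|z_i|^2=o_P(\sqrt n)$. Hence the pair $(0,1)$ passes (4) with probability tending to 1, and Test F is consistent in the setting of [1].

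### 2.3. Power and Its Limit

For the alternatives we take i.i.d. copies of (1) with centered, mutually uncorrelated $x,\delta,e$. Write $S_x$, $S_w$ and $\Sigma$ for the covariance matrices of $x$, $w$ and $z$. Then $\Sigma\succ I$ exactly when $S_x\succ0$ and $\sigma^2>\sigma_0^2$, which we assume.

The *reliability ratios* $r_1\le\dots\le r_m$ are the eigenvalues of the reliability matrix $S_w^{-1}S_x$ [7]. Put

$$N=\sum_{j=1}^m r_j^{-2}.$$

Let $\theta_1\ge\dots\ge\theta_p$ be the eigenvalues of $\Theta=\Sigma^{-1}$. The number $\ell=1/\theta_1$ is the population version of (2) and measures the misspecification. Cauchy interlacing gives

$$\theta_{j+1}\le1-r_j\le\theta_j. \tag{5}$$

We let $n\to\infty$, with $m$ and the parameters depending on $n$, and use the following conditions.

(i) $z=\sqrt\tau\,\Sigma^{1/2}g$, where $\tau>0$ has a fixed law with $E\tau=1$, the vector $g$ is independent of $\tau$, and $Egg^T=I$.

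(ii) For each $k\ge1$ there is a constant $C_k$ such that $E|g^TAg-\mathrm{tr}A|^k\le C_k\|A\|_F^k$ for all matrices $A$.

(iii) $m/n$ and $\ell-1$ are bounded away from zero, and $\|\Sigma\|$ is bounded.

Condition (ii) holds for normal $g$. It also holds for independent standardized coordinates with uniformly bounded moments of each order [15, Lemma 2.7].

For $t>0$ write $M_k=E\min(\tau,t)^k$.

**Theorem 2.** *Assume (i)–(iii). Suppose that for some fixed $t,\varepsilon>0$,*

$$\theta_1\le M_1-\varepsilon,\qquad \sum_{j=1}^p\frac{M_2}{(M_1-\theta_j)^2}\le(1-\varepsilon)n,\qquad \sum_{j=1}^p\frac{t}{M_1-\theta_j}\le(1-\varepsilon)n. \tag{6}$$

*Then Test S is consistent. If $\tau$ is bounded by a constant smaller than $t$, then Test F is consistent too.*

**Theorem 3.** *Assume (i) with normal $g$ and any $\Sigma\succ I$. Let $\beta$ be a fixed measurable function with values in $[0,1]$ such that $b=E\tau\beta(\tau)>r_m$. If*

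$$nE\beta(\tau)^2\le(1-\varepsilon)b^2N$$

*for a fixed $\varepsilon>0$, then the power of any tests of level $\alpha$ under $H_S$ has upper limit at most $1-(1-\alpha)^2\sqrt\varepsilon$. For $\tau\equiv1$, the same is true of tests that have level $\alpha$ only under $H_F$ with i.i.d. normal errors.*

Theorem 3 applies to each individual sequence of alternatives. The test may be designed for that sequence, and $\sigma^2$ may be arbitrarily large.

## 3. CRITICAL SAMPLE SIZE

**Corollary.** *Assume (i) and (iii) with normal $g$, and fix $\varepsilon>0$. In each case below, Test S is consistent if $n\ge(1+\varepsilon)n^*$, and no test of level $\alpha$ under $H_S$ is consistent if $n\le(1-\varepsilon)n^*$.*

1. *For normal data, $n^*=N$. Here both assertions also hold for Test F and $H_F$.*
2. *If $\tau\le\tau_*$ for a constant $\tau_*$ and $\sup_n r_m<E\tau^2/\tau_*$, then $n^*=N\,E\tau^2$.*
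3. *Let $S=\kappa S_w$ with fixed $\kappa\in(0,1)$, and let the law of $\tau$ be arbitrary. Define $t$ and $n^*$ by*

$$E\,\tau(1-\tau/t)_+=\kappa,\qquad n^*=\frac{m}{E\min(\tau/t,1)^2}. \tag{7}$$

*In case 3, the consistency assertion additionally assumes $\liminf\ell M_1>1$.*

*Proof.* Case 1 is case 2 with $\tau_*=1$, combined with the last sentences of Theorems 2 and 3.

In case 2, choose $t>\tau_*$ with $tr_m\le E\tau^2$ for all $n$. Then $M_1=1$ and $M_2=E\tau^2$. By (5), both sums in (6) are at most $NE\tau^2+O(1)$. For the converse take $\beta=\tau/\tau_*$.

In case 3, the left side of the equation for $t$ is continuous, runs from 0 to 1, and strictly increases where it is positive. So $t$ is well defined. The equation says that $M_1-\kappa=M_2/t$. By (5), both sums in (6) are therefore at most $mt^2/M_2+O(1)=n^*+O(1)$.

For the converse take $\beta=\min(\tau/t',1)$ with $t'<t$. Then $b>1-\kappa=r_m$ and $b^2N/E\beta^2\ge m/E\beta^2$. The ratio of the last quantity to $n^*$ tends to 1 as $t'\uparrow t$. ∎

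**Remark 4.** The extra assumption in case 3 asks that the equation error be large enough. By a Schur complement computation, $\ell M_1>1$ is equivalent to

$$\sigma^2>\frac{\sigma_0^2}{M_1}+\frac{\kappa(1-M_1)}{M_1-\kappa}\,c^TS_xc .$$

If $\tau\le t$, this is simply $\sigma^2>\sigma_0^2$.

## 4. EXAMPLES: EQUAL RELIABILITIES

Let $S=\kappa S_w$ and $r=1-\kappa$. The numbers below come from the formulas, and no simulations are involved.

**Normal data.** Here $n^*=m/r^2$. For $m<n$, the Marchenko–Pastur law [21] applied to the $w$-block gives

$$\hat\ell\le(1-\sqrt{m/n})^2/\kappa+o_P(1).$$

Comparing this bound with $1$ and with $1-m/n$ yields the first two rows of Table 1. In particular, for $n$ between $m/r^2$ and $m/(1-\sqrt\kappa)^2$, the model can be refuted although the matrix $\overline{ww^T}-S$ inverted by MEM-V is indefinite.

**Moderate tails.** Take $\kappa=1/2$. If $\tau$ equals $1/2$ or $3/2$ with equal probabilities, then $n^*=5m$. If $\tau$ is exponential, which gives the multivariate Laplace law, then $t\approx3.72$ and $n^*\approx7.8m$. Whenever $E\tau^2<\infty$, formula (7) gives $n^*\sim mE\tau^2/r^2$ as $r\to0$.

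**Student data.** For $2<\nu<4$ degrees of freedom, $P(\tau>t)\asymp t^{-\nu/2}$ as $t\to\infty$. Hence

$$r=E\tau\min(\tau/t,1)\asymp t^{1-\nu/2},\qquad E\min(\tau/t,1)^2\asymp t^{-\nu/2}.$$

It follows that $n^*\asymp mr^{-\nu/(\nu-2)}$ as $r\to0$. With three degrees of freedom, each covariate costs of order $r^{-3}$ observations.

## CONCLUSION

The obstruction suggested in [1] is present only below a certain sample size. Under the conditions of the Corollary, our findings are the following.

- For normal data this size is $\sum r_j^{-2}$. It is attained by a test whose level holds for all fixed designs and all independent centered errors within the covariance bound.
- For the moment hypothesis $H_S$ and equal reliabilities, formula (7) gives the critical size for large misspecifications under every finite-variance normal scale mixture. Sufficiently heavy tails change its exponent in the reliability.

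We have not found the critical size for arbitrary reliabilities combined with arbitrary tails, or for $H_F$ against heavy-tailed alternatives. A calibration usable at ordinary sample sizes also remains open.

# APPENDIX 1: LEVEL OF THE TESTS

We prove Theorem 1. Near the rejection region, a certain sum of conditionally centered terms is positive. This forces the probabilities of successive Hamming neighborhoods of the region to grow geometrically, so the region itself has small probability. Such neighborhoods are familiar from the blowing-up lemma [16].

We may assume $n^{1/6}\ge L^{20}$, since otherwise the bound exceeds 1. Test F rejects only if Test S does, so it suffices to treat Test S under $H_S$ and Test F under $H_F$. Fix an admissible pair and put

$$\epsilon_n=n^{-1/3},\qquad s=n^{1/3}L^{-2},\qquad k_0=\lfloor\sqrt s\,L^{-11}\rfloor,\qquad \eta=(2L^2)^{-1}.$$

*Step 1: truncation.* Call observation $i$ *kept* if $(v^Tz_i)^2\le n/s$. Under $H_F$ we also require $|z_i|^2\le\rho n$, which holds for every $i$ when Test F rejects with this pair. Let $\bar\zeta_i=\zeta_i$ for kept observations and $\bar\zeta_i=0$ otherwise. Define

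$$\xi_i=v^T\bar\zeta_i,\qquad \mu_i=E(1-h_i)\xi_i\bar\zeta_i,\qquad \mu=\sum_i\mu_i .$$

Then $|\zeta_i|\le L$ and $\xi_i^2\le L/s$. By (3), $v^T\mu\le1$.

We claim that either the pair leads to rejection with probability at most $e^{-s}$, or

$$\sum_i|\mu_i|^2\le1/s. \tag{A1}$$

Under $H_S$ the left side equals $|\mu|^2/n$. Suppose it exceeds $1/s$, and let $a=\mu/|\mu|$. Cauchy–Schwarz gives

$$\sum_iE(a^T\zeta_i)^2\ge|\mu|^2>L^2n^{2/3}.$$

The independent variables $(a^T\zeta_i)^2/L^2$ lie in $[0,1]$, and (4) forces their sum to be at most 1. Since $e^{-x}\le1-x/2$ on $[0,1]$, this has probability at most $\exp(1-n^{2/3}/2)\le e^{-s}$.

Under $H_F$, let $G_i$ be the event that $i$ is kept, and let $p_i=P(G_i^c)$. Rejection has probability at most $\exp(-\sum_iP(|z_i|^2>\rho n))$. In view of (3), we may therefore assume $\sum p_i\le2s$. Now

$$n\mu_i=E[(v^Tz_i)(z_i-Ez_i);G_i]+E[v^Tz_i;G_i]\,Ez_i .$$

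The first term has norm at most 1. Also $|E[v^Tz_i;G_i]|\le\sqrt{p_i}$, because $v^Tz_i$ is centered.

If $p_i\le1/2$, Chebyshev's inequality in the direction of $Ez_i$ gives $|Ez_i|\le\sqrt{\rho n}+2$. If $p_i>1/2$, we use $|n\mu_i|\le\sqrt{\rho n}$ directly. In both cases $|n\mu_i|\le3+\sqrt{2Lnp_i}$. Thus $\sum|\mu_i|^2\le(18+8Ls)/n\le1/s$, which proves the claim.

From now on assume (A1). The number of indices with $(v^Tz_i)^2>n/s$ has mean at most $s$. It exceeds $3s$ with probability at most $e^{(e-1)s-3s}\le e^{-s}$.

Let $\mathcal R$ be a nonempty compact set of samples that lead to rejection with our pair and have at most $3s$ observations not kept. By inner regularity, it suffices to bound $P(\mathcal R)$. Let $d$ be the least number of observations that must be changed to bring a sample into $\mathcal R$. Compactness makes $d$ measurable.

*Step 2: samples with $d\le k_0$.* Choose a nearest sample in $\mathcal R$, with matrices $B^\circ$ and $H^\circ$. Let $F$ be the set of indices where the two samples differ, and let $J$ be the set of kept indices outside $F$. Then $|F|\le k_0$ and $|J^c|\le4s$.

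For any index set $D$ with $|D|\le5s$, condition (4) gives

$$\|H^\circ_{DD}\|\le1-1/L+5s\epsilon_n\le1-1/(2L).$$

Removing the terms indexed by $D$ from $B^\circ$ therefore leaves a matrix that is at least $B^\circ/(2L)\succeq\eta I$. Consequently the matrices

$$R_J=\Big(\sum_{j\in J}\zeta_j\zeta_j^T-I\Big)^{-1},\quad R=\Big(\sum_j\bar\zeta_j\bar\zeta_j^T-I\Big)^{-1},\quad R_i=\Big(\sum_{j\ne i}\bar\zeta_j\bar\zeta_j^T-I\Big)^{-1}$$

are positive definite, with norms at most $1/\eta$. Moreover, $\|\sum_J\zeta_j\zeta_j^T\|\le2L$.

For $i\in J$, the Woodbury formula gives

$$0\le\zeta_i^TR_J\zeta_i-H^\circ_{ii}\le2L\cdot4s\epsilon_n^2\le\epsilon_n .$$

The matrix $R_J-R$ is positive semidefinite, with rank at most $k_0$ and norm at most $2L^2$. Put $\bar h_i=\bar\zeta_i^TR\bar\zeta_i\in[0,1)$ and $\Delta_i=\zeta_i^T(R_J-R)\zeta_i$. For $i\in J$ we obtain

$$1-\bar h_i\ge\frac1{2L},\qquad |\bar h_i-h_i|\le2\epsilon_n+\Delta_i,\qquad \sum_{j\in J}\Delta_j\le4L^3k_0. \tag{A2}$$

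Introduce the nonrandom vector $u=\mu-(1+\eta)v$, and put

$$q_i=\bar\zeta_i^TR_iu,\qquad U=|Ru|,\qquad Q=u^TRu,\qquad V=(Q+\eta)/2 .$$

Then $\eta U\le\sqrt{\eta Q}\le V$. The Sherman–Morrison formula gives

$$q_i=\frac{\bar\zeta_i^TRu}{1-\bar h_i}=(1+\bar\zeta_i^TR_i\bar\zeta_i)\,\bar\zeta_i^TRu,\qquad (R_i-R)u=q_iR\bar\zeta_i. \tag{A3}$$

Hence

$$\sum_{i\in J}q_i^2\le L^4U^2,\qquad |q_i|\le L^6U\ \text{ for } i\in F,\qquad q_i=0\ \text{ otherwise}. \tag{A4}$$

Let $Y_i=(1-h_i)\xi_iq_i$, and let $E_i$ denote integration over observation $i$ alone. Since $R_i$ does not depend on that observation, $E_iY_i=\mu_i^TR_iu$. To define $Y_i$ on all samples, set $R_i=0$ whenever the matrix being inverted is not at least $\eta I$.

From (A3) and the definition of $R$,

$$\sum_i(1-\bar h_i)\xi_iq_i=v^Tu+v^TRu .$$

It follows that

$$\sum_i(E_iY_i-Y_i)=\big[(\mu-v)^TRu-v^Tu\big]+\sum_iq_i\mu_i^TR\bar\zeta_i-\sum_i(\bar h_i-h_i)\xi_iq_i .$$

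The bracket equals $Q+\eta v^TRu+1+\eta-v^T\mu$. It is at least $Q-\sqrt{\eta Q}+\eta\ge V$.

We have $|R\bar\zeta_i|^2\le\|R\|\bar h_i\le2L^2$. So by (A1) and (A4), the first sum on the right is at most $3L^7k_0U/\sqrt s$ in absolute value. By (A2) and (A4), the absolute value of the second is at most

$$2\epsilon_n\sqrt{2L}\,L^2U+\sqrt{L/s}\,(4L^5+L^6)k_0U\le L^7k_0U/\sqrt s .$$

Together these bounds amount to at most $4L^{-4}U\le V/2$. Similarly,

$$\sum_i|Y_i|\le\sqrt{2L}\,L^2U+k_0\sqrt{L/s}\,L^6U\le L^3U.$$

We have shown that on $\{d\le k_0\}$,

$$\sum_i(E_iY_i-Y_i)\ge V/2,\qquad \sum_i|Y_i|\le2L^5V. \tag{A5}$$

*Step 3: growth of neighborhoods.* Put $\chi_k=\mathbf 1_{\{d\le k\}}$ and $a_k=E[V\chi_k]$. By independence,

$$E[\chi_k(E_iY_i-Y_i)]=E[(E_i\chi_k-\chi_k)Y_i].$$

Changing one observation changes $d$ by at most 1. Thus $E_i\chi_k-\chi_k$ vanishes unless $d\in\{k,k+1\}$. Summing over $i$ and using (A5), we get for $1\le k<k_0$

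$$a_k/2\le2L^5(a_{k+1}-a_{k-1}),\qquad\text{so}\qquad a_{k+1}\ge\Big(1+\frac1{4L^5}\Big)a_{k-1}.$$

By (A1), $|u|\le\sqrt{n/s}+2$. Hence $\eta/2\le V\le n/(2\eta)$ on $\{d\le k_0\}$, and

$$P(\mathcal R)\le4L^4n\exp\Big(-\frac{\lfloor k_0/2\rfloor}{5L^5}\Big)\le4L^4n\exp(-n^{1/6}L^{-20}).$$

Add the probability $e^{-s}$ from Step 1 and sum over the at most $2L^2n^2$ admissible pairs. The resulting prefactor is at most $10L^6n^3\le n^4$. ∎

# APPENDIX 2: POWER OF THE TESTS

We prove Theorem 2. An event holds *with overwhelming probability* if its complement has probability $O(n^{-k})$ for every $k$. Write $X=O_\prec(b_n)$ if, for every fixed $a>0$, the bound $|X|\le n^ab_n$ holds with overwhelming probability. Condition (ii) gives

$$g^TAg-\mathrm{tr}A=O_\prec(\|A\|_F)$$

for $A$ independent of $g$. Such bounds hold simultaneously for polynomially many matrices. All constants below are independent of $n$.

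*Step 1: choice of the pair.* The last inequality in (6) implies $p<n$. Put

$$\phi_0=\frac1n\sum_j\frac1{M_1-\theta_j},\qquad \gamma=\frac{\mathrm{tr}\,\Sigma}n,\qquad \tau_i'=\min(\tau_i,t),\qquad a_i=\frac{\tau_i'}{1-\phi_0\tau_i'} .$$

Then $t\phi_0\le1-\varepsilon$ and $a_i\le t/\varepsilon$. By (iii), $\gamma$ is bounded above and away from zero.

Take $\lambda$ and $\rho$ on the grid within $1/n$ of $\phi_0/\gamma$ and $t\gamma$, respectively. This pair is admissible for large $n$. Since $|z_i|^2/n=\tau_i(\gamma+O_\prec(n^{-1/2}))$,

$$h_i=\phi_0\tau_i'+O_\prec(n^{-1/2}),\qquad \hat a_i:=\frac{\tau_i\psi_i}{1-h_i}=a_i+O_\prec(n^{-1/2}). \tag{A6}$$

If $\tau$ is bounded by a constant smaller than $t$, then all $\psi_i=1$ with overwhelming probability. So it remains only to verify (4). Write

$$B=\Sigma^{1/2}\tilde B\Sigma^{1/2},\qquad \tilde B=\frac1n\sum_i\hat a_ig_ig_i^T-\Theta .$$

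We use the following form of the matrix Chernoff bound [20]. For independent $p\times p$ matrices $0\preceq X_i\preceq2I$ with $\sum EX_i\preceq I$,

$$P\Big(\big\|\textstyle\sum_i X_i\big\|\ge x\Big)\le p\,e^{(e-1-x)/2}.$$

Apply it to $X_i=n^{-1}g_ig_i^T\mathbf 1_{\{|g_i|^2\le2n\}}$. This gives $\|n^{-1}\sum g_ig_i^T\|=O_\prec(1)$. Since $L\ge n^{1/121}$ for large $n$, we have $B\preceq LI$ with overwhelming probability.

*Step 2: a scalar equation.* Let $a$ have the law of $a_i$, and define

$$f(\phi)=E\frac a{1+a\phi},\qquad T(\phi)=\frac1n\sum_j\frac1{f(\phi)-\theta_j}.$$

We have $f(\phi_0)=M_1$ and $f'(\phi_0)=-M_2$. Thus $T(\phi_0)=\phi_0$ and $T'(\phi_0)\le1-\varepsilon$. The first two derivatives of $f$ are uniformly bounded. We can therefore choose $\phi_1$, exceeding $\phi_0$ by a fixed amount, so that $f(\phi_1)\ge\theta_1+\varepsilon/2$ and $T'\le1-\varepsilon/2$ on $[\phi_0,\phi_1]$.

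We claim that, for a constant $c_0>0$,

$$|T(\phi)-\phi|\ge c_0|\phi-\phi_0|\qquad\text{on }[0,\phi_1]. \tag{A7}$$

Consider the slope $D(\phi)=(T(\phi)-\phi_0)/(\phi-\phi_0)$, extended continuously to $\phi_0$. It equals

$$E\frac{a^2}{(1+a\phi)(1+a\phi_0)}\cdot\frac1n\sum_j\frac1{(f(\phi)-\theta_j)(f(\phi_0)-\theta_j)} .$$

By Cauchy–Schwarz, $D(\phi)^2\le T'(\phi)T'(\phi_0)$. At an interior maximum of $D$ on $[0,\phi_0]$ we have $T'=D$, and so $D\le1-\varepsilon$ there. Also $D(0)=1-T(0)/\phi_0\le1-\varepsilon^2/t$, and $D\le1-\varepsilon/2$ on $[\phi_0,\phi_1]$. This proves (A7).

*Step 3: positive definiteness.* We use the barrier method of [17, 18], with regularizing shifts as in [19]. Since $T(\phi_1)$ is below $\phi_1$ by a fixed amount, there is a constant $\eta>0$ for which the initial matrix $C=(f(\phi_1)-3\eta)I-\Theta$ satisfies

$$C\succ0,\qquad n^{-1}\mathrm{tr}\,C^{-1}\le\phi_1. \tag{A8}$$

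Put $K=\phi_1/\eta$. For $i=1,\dots,n$, update $C$ in two moves.

First add the least nonnegative multiple of $I$ that makes $\mathrm{tr}\,C^{-2}\le Kn$. Then, with the resulting $C$, compute

$$X_i=\frac{g_i^TC^{-2}g_i}{\mathrm{tr}\,C^{-2}},\qquad u_i=\frac{a_iX_i}{n+a_ig_i^TC^{-1}g_i},\qquad s_i=\frac{u_i}{1+u_i\sqrt{Kn}},$$

and replace $C$ by $C+n^{-1}a_ig_ig_i^T-s_iI$.

Adding the rank-one term lowers $\mathrm{tr}\,C^{-1}$ by $u_i\,\mathrm{tr}\,C^{-2}$. Subtracting $s_iI$ preserves positive definiteness, because $\|C^{-1}\|\le\sqrt{Kn}$. It raises the trace of the inverse by at most

$$\frac{s_i\,\mathrm{tr}\,C^{-2}}{1-s_i\sqrt{Kn}}=u_i\,\mathrm{tr}\,C^{-2}.$$

Hence $\mathrm{tr}\,C^{-1}$ never increases, and (A8) persists. A first move of size $x$ lowers $n^{-1}\mathrm{tr}\,C^{-1}$ by at least $Kx$. The sizes of all first moves therefore sum to at most $\eta$.

Given the past, $X_i$ is independent of $a_i$, has mean 1, and has bounded moments of all orders. Also $n^{-1}g_i^TC^{-1}g_i\le\phi_1+O_\prec(n^{-1/2})$. Burkholder's inequality now yields

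$$\sum_is_i\ge\big(1-O_\prec(n^{-1/2})\big)\frac1n\sum_i\frac{a_iX_i}{1+a_i\phi_1}=f(\phi_1)+O_\prec(n^{-1/2}).$$

For the final matrix $C$ we thus have, with overwhelming probability,

$$\frac1n\sum_ia_ig_ig_i^T-\Theta\succeq C+(2\eta-o(1))I.$$

By (A6) and the norm bound of Step 1, it follows that

$$\tilde B\succeq\eta I,\qquad \Phi:=n^{-1}\mathrm{tr}\,\tilde B^{-1}\le\phi_1 .$$

In particular $B\succeq\eta I\succeq L^{-1}I$ for large $n$. The same argument applies with any one or two observations omitted.

*Step 4: the entries of $H$.* This step is the standard leave-one-out computation, as in [15]. Let $R=\tilde B^{-1}$, and let $R_i$ and $R_{ij}$ be its versions with the indicated observations omitted. Their norms are at most $1/\eta$, and $R_i-R$ has rank at most one. For nonrandom $A$ of bounded norm, (ii) gives

$$n^{-1}g_i^TAR_ig_i=n^{-1}\mathrm{tr}(AR)+O_\prec(n^{-1/2}).$$

Expand $\mathrm{tr}A=\mathrm{tr}(AR\tilde B)$ using

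$$Rg_i=\frac{R_ig_i}{1+\hat a_ig_i^TR_ig_i/n}.$$

Hoeffding's inequality on a grid shows that $n^{-1}\sum a_i/(1+a_i\phi)=f(\phi)+O_\prec(n^{-1/2})$ uniformly on $[0,\phi_1]$. We obtain

$$n^{-1}\mathrm{tr}A=n^{-1}\mathrm{tr}\big[(f(\Phi)I-\Theta)AR\big]+O_\prec(n^{-1/2}).$$

This holds simultaneously for $A=(f(\phi)I-\Theta)^{-1}$, with $\phi$ in a $1/n$-grid of $[0,\phi_1]$. The grid point nearest to $\Phi$ gives $T(\Phi)=\Phi+O_\prec(n^{-1/2})$. By (A7), $\Phi=\phi_0+O_\prec(n^{-1/2})$. Consequently,

$$H_{ii}=\frac{\hat a_ig_i^TR_ig_i}{n+\hat a_ig_i^TR_ig_i}=\frac{a_i\phi_0}{1+a_i\phi_0}+O_\prec(n^{-1/2})=h_i+O_\prec(n^{-1/2}).$$

For $i\ne j$, two applications of the Sherman–Morrison formula give

$$|H_{ij}|\le n^{-1}\sqrt{\hat a_i\hat a_j}\,|g_i^TR_{ij}g_j|=O_\prec(n^{-1/2}).$$

The last bound is (ii) applied to a rank-one matrix. Thus (4) holds with overwhelming probability. ∎

# APPENDIX 3: SAMPLES BELOW THE CRITICAL SIZE

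We prove Theorem 3 by the second moment method for spiked covariance models, as in [11]. The prior is adapted to unequal reliabilities.

Let $f_1,\dots,f_m$ be orthonormal eigenvectors of $\Theta$ for $\theta_1,\dots,\theta_m$. Put

$$d_j=\frac{b^2}{(1-\theta_j)^2},\qquad D=\sum_{j=1}^md_j .$$

By (5), $d_j>1$ and $D\ge b^2N$. Draw $(u_1^2,\dots,u_m^2)$ from the Dirichlet law with parameters $d_j/2$, give the $u_j$ independent symmetric signs, and set

$$s=\sum_jd_j^{-1/4}u_jf_j .$$

Then $|s|<1$ and $b\,s^T(I-\Theta)^{-1}s=1$.

Under the law $P_s$, generate $z$ as in (i), but with $g\sim N(0,I-\beta(\tau)ss^T)$ given $\tau$. The covariance matrix $\Sigma_s$ of $z$ satisfies

$$\Sigma_s-I=\Sigma^{1/2}(I-\Theta-bss^T)\Sigma^{1/2}.$$

This matrix is positive semidefinite and singular. If its null vector has a nonzero last coordinate, then $P_s$ belongs to $H_S$. Otherwise arbitrarily small rotations of $P_s$ do. These converge to $P_s$ in total variation, since $P_s$ has a density. In either case, a test of level $\alpha$ rejects with probability at most $\alpha$ under $P_s$.

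When $\tau\equiv1$, the vector $z$ under $P_s$ is the sum of independent $N(0,\Sigma_s-I)$ and $N(0,I)$ vectors. After the same rotation if necessary, conditioning on the first summands gives $H_F$ with i.i.d. normal errors. So level $\alpha$ under that smaller hypothesis is enough.

We may reveal $\tau_1,\dots,\tau_n$ to the test. Let $\Lambda$ be the likelihood ratio of the mixture of the laws $P_s^n$ with respect to the alternative. Let $s'$ be an independent copy of $s$, and put $X=s^Ts'$ and $n'=\sum_i\beta(\tau_i)^2$. Gaussian integration and Bernoulli's inequality give

$$E(\Lambda^2\mid\tau_1,\dots,\tau_n)=E_X\prod_i\big(1-\beta(\tau_i)^2X^2\big)^{-1/2}\le E_X(1-X^2)^{-n'/2}.$$

Write $(a)_k=a(a+1)\cdots(a+k-1)$. Since $X=\sum_jd_j^{-1/2}u_ju_j'$,

$$EX^{2k}=\sum_{k_1+\dots+k_m=k}\frac{(2k)!}{\prod_j(2k_j)!}\cdot\frac{\prod_jd_j^{-k_j}\,(d_j/2)_{k_j}^2}{(D/2)_k^2}.$$

Use the identity $(2k)!=4^kk!\,(1/2)_k$ and the inequality $d^{-k}(d/2)_k\le(1/2)_k$, valid for $d\ge1$. They yield

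$$EX^{2k}\le\frac{k!\,(1/2)_k}{(D/2)_k^2}\sum_{k_1+\dots+k_m=k}\prod_j\frac{(d_j/2)_{k_j}}{k_j!}=\frac{(1/2)_k}{(D/2)_k}.$$

These are the moments of the Beta$(1/2,(D-1)/2)$ law. The power series of $(1-x)^{-n'/2}$ has nonnegative coefficients. Hence, for $D>n'+2$,

$$E(\Lambda^2\mid\tau_1,\dots,\tau_n)\le\frac{\Gamma(\frac D2)\,\Gamma(\frac{D-n'-1}2)}{\Gamma(\frac{D-1}2)\,\Gamma(\frac{D-n'}2)}\le\sqrt{\frac{D-1}{D-n'-2}} .$$

Here we used $\sqrt{x-1/2}\le\Gamma(x+1/2)/\Gamma(x)\le\sqrt x$.

The event $\mathcal A=\{n'\le nE\beta(\tau)^2+n^{2/3}\}$ has the same probability under all the laws considered, and this probability tends to 1. Since $nE\beta(\tau)^2\le(1-\varepsilon)D$, the last bound is at most $\varepsilon^{-1/2}+o(1)$ on $\mathcal A$.

Let $\varphi$ be a test of level $\alpha$, and take expectations under the alternative. Cauchy–Schwarz gives

$$(1-\alpha-o(1))^2\le\big(E[\Lambda(1-\varphi)\mathbf 1_{\mathcal A}]\big)^2\le\big(\varepsilon^{-1/2}+o(1)\big)(1-E\varphi).$$

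This is the asserted bound on the power. ∎
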